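# Dimension-free recovery from triplet comparisons of log-concave data

Claude

*Autonomous unpublished manuscript*

**Abstract**
Triplet comparisons are known to determine a point configuration when many points fill a region of fixed, known dimension. Centrality scores built from them, however, are also used on datasets with far fewer points than dimensions. We prove guarantees for i.i.d. samples from an unknown log-concave distribution that hold uniformly over the dimension and the covariance. A sample size depending only on $\varepsilon$ suffices to estimate, with probability $1-\varepsilon$, all but a fraction $\varepsilon$ of the standardized squared distances to within $\varepsilon$. For the standardized squared distances to the mean, linearly many random triplets suffice, even if answers are flipped at a known rate below $1/2$. In contrast, neither the medoid nor the mode can be located uniformly over this class. Finally, if the sample size and the stable rank of the covariance are large and the distances to the mean are not degenerate, then the outlier, central, and rank scores order almost all pairs of points as the average Euclidean distance does. The proofs use compactness and give no explicit rates.

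**Keywords** Ordinal information · Triplets · Centrality measures · Ordinal embedding · Log-concave distributions

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a distribution on $\mathbb R^d$. We observe neither the points nor the dimension, but only answers to *triplet comparisons*

$$\|X_i-X_j\|\overset{?}{<}\|X_i-X_k\|. \tag{1}$$

Rendsburg and Garreau [24] ask whether the mean, the median, or the mode can be found from such answers. They study three scores and observe that, on image data, all three select nearly the same central points and outliers as the average Euclidean distance. They leave a formal explanation as an open problem.

Their datasets consist of a few hundred points in a space of larger dimension. For $d\ge n$, every ordering of the pairwise distances is realized by some configuration [3], so Euclidean geometry alone says very little about the distances behind the answers. Uniqueness theorems for ordinal embedding do not apply either, because they need the sample to become dense. This raises the question of what triplets reveal when $n$ is not allowed to depend on $d$.

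We answer it for log-concave distributions, which include all Gaussians and the uniform distributions on all convex bodies. Our contributions are the following:

- **Recovery of distances.** Triplets determine almost all squared distances up to a common shift and scale, with an error that is small compared to their standard deviation. The required sample size depends only on the accuracy (Theorem 1).
- **Mean, median, and mode.** In the same sense, $O(n)$ random noisy triplets determine the squared distances to the mean (Theorem 2). If these are not degenerate, we can select one of the points closest to the mean (Corollary 1). The corresponding statements for medoid and mode are false, even with all triplets and no noise (Proposition 4).
- **Scores and average distance.** For large samples, large stable rank, and non-degenerate distances to the mean, the three scores of [24] agree with the average distance on almost all pairs (Theorem 3).

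The first two results are information-theoretic: their estimators are not claimed to be efficient.

Section 2 discusses related work and Sect. 3 fixes the setting. In Sect. 4, we describe the limits of log-concave distance arrays and show that each is determined by its triplets. Section 5 derives the recovery guarantees, and Sect. 6 treats the scores.

## 2 Related work

The outlier score is due to Heikinheimo and Ukkonen [13], the central score to Kleindessner and von Luxburg [18], and the rank score to Rendsburg and Garreau [24]. Geenens et al. [11] study the depth properties of the central score, and Lyu and Zhou [22] develop inference for the ordering given by the rank score. Radovanović et al. [23] relate frequent nearest neighbors in high dimension to proximity to the mean, which is the phenomenon behind our Theorem 3.

Closest to Theorem 1 are the uniqueness theorems for ordinal embedding of Kleindessner and von Luxburg [17] and Arias-Castro [1]; see also [2,9]. They fix the dimension and let the points fill a domain. Le Gouic [19] recovers the metric of a fixed geodesic space from ordinal information. These results recover more than ours, since no shift remains unknown, but they are not uniform in the dimension. Jain et al. [14,15] give finite-sample recovery bounds when the probability of an answer is a known function of the difference of squared distances. Such noise carries information on magnitudes, whereas our answers depend only on the sign in Eq. (1). To our knowledge, Theorem 1 is the first recovery guarantee for such answers with a sample size independent of the dimension.

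Our main external tool is Letwin's variance bound for quadratic forms [21]. Gaussian limits for inner products of log-concave vectors are studied by Jiang et al. [16], and we prove the weighted, joint version that we need. Deng [8] obtains a related limit for comparisons in high-dimensional shell models. Our rigidity proof borrows ideas from Thurstone's comparison model [25], from chain arguments for ordinal embedding [1,17,19], and from Harsanyi's aggregation theorem [12].

## 3 Preliminaries

A measure $\nu$ is *log-concave* if $\nu(sA+(1-s)B)\ge\nu(A)^s\nu(B)^{1-s}$ for all compact $A,B$ and $s\in(0,1)$. Let $\mathcal P$ be the class of log-concave distributions on $\mathbb R^d$ other than point masses, for all $d\in\mathbb N$ together. Throughout, $X_1,X_2,\dots$ are i.i.d. from some $P\in\mathcal P$ with mean $\mu$ and covariance $\Sigma$. We write $\|\cdot\|_F$ for the Frobenius norm, $\Phi$ for the standard Gaussian distribution function, and $C$ for absolute constants.

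We use four known facts.

- **F1** [5,6]. Log-concavity is preserved by linear maps, products, restrictions to convex sets, and weak limits. A log-concave measure has convex support, and it has a log-concave density unless it lies in a hyperplane.
- **F2** [7]. If $X$ is log-concave and $f$ is a polynomial of degree at most two with $\mathbb Ef(X)^2=1$, then $\mathbb Ef(X)^4\le C$ and $\mathbb P(|f(X)|\le t)\le C\sqrt t$.
- **F3** [20]. If $X$ is log-concave with covariance $\Sigma$, then $\operatorname{Var}f(X)\le C\|\Sigma\|_F\,\mathbb E\|\nabla f(X)\|^2$ for smooth $f$.
- **F4** [21, Theorem 1.2]. If $X$ is log-concave and isotropic (centered with identity covariance), then $\operatorname{Var}\langle AX,X\rangle\le8\|A\|_F^2$ for symmetric $A$.

Up to constants, F3 and F4 also follow from the recent proof of the Kannan–Lovász–Simonovits conjecture [4].

**Definition 1** (*Standardized squared distances*) For distinct $i,j,k$, let

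$$D_{ij}:=\frac{\|X_i-X_j\|^2-2\operatorname{tr}\Sigma}{\|\Sigma\|_F},\qquad a_i:=\frac{\|X_i-\mu\|^2-\operatorname{tr}\Sigma}{\|\Sigma\|_F},\qquad T_{ijk}:=\mathbb 1_{\{D_{ij}<D_{ik}\}}.$$

For $\kappa>0$, let $\mathcal P_\kappa:=\{P\in\mathcal P\mid\operatorname{Var}a_1\ge\kappa\}$.

Thus $T_{ijk}$ is the answer to Eq. (1). The class $\mathcal P_2$ contains all Gaussians in $\mathcal P$. The condition on $\kappa$ excludes cases such as the uniform distribution on a high-dimensional ball, where almost all points are nearly equally central.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $\Sigma/\|\Sigma\|_F$, and let $\xi_{i1},\xi_{i2},\dots$ be the standardized coordinates of $X_i$ in a fixed eigenbasis. We extend $\lambda$ by zeros and $\xi_i$ by independent standard Gaussians to infinite sequences. Then $\sum_k\lambda_k^2=1$ and

$$a_i=\sum_k\lambda_k(\xi_{ik}^2-1),\qquad D_{ij}=a_i+a_j-2\sum_k\lambda_k\xi_{ik}\xi_{jk}. \tag{2}$$

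By F4, $\operatorname{Var}a_i\le8$ and $4\le\operatorname{Var}D_{ij}\le20$. An error $\varepsilon$ in $D_{ij}$ is therefore small relative to the fluctuations of the distances, even if all distances are nearly equal. We call $\omega_i:=(a_i,\xi_{i1},\xi_{i2},\dots)$ the *label* of point $i$, and the collection of all $\omega_i$ and $D_{ij}$ the *array* of the sample.

**Definition 2** (*Scores* [13,18,24]) The *outlier score* $S_O(X_i)$, the *central score* $S_C(X_i)$, and the *rank score* $S_R(X_i)$ are the respective averages of

$$\mathbb 1_{\{D_{ij}>D_{jk},\,D_{ik}>D_{jk}\}},\qquad\mathbb 1_{\{D_{ij}<D_{jk},\,D_{ik}<D_{jk}\}},\qquad\mathbb 1_{\{D_{ij}<D_{jk}\}}$$

over all ordered pairs of distinct $j,k\in\{1,\dots,n\}\setminus\{i\}$.

## 4 Limit models and their rigidity

To obtain guarantees that are uniform over $\mathcal P$, we add its limit points. Along a sequence of distributions, part of the spectrum may spread over more and more directions. This part turns into Gaussian noise on the pairs.

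**Definition 3** (*Limit model*) Consider a sequence in $\mathcal P$ along which each $\lambda_k$ converges and the label converges in distribution. Denote the limits again by $\lambda_k$ and $\omega=(a,\xi)$, and put $\tau:=(1-\sum_k\lambda_k^2)^{1/2}$. The associated *limit model* is the infinite array with i.i.d. labels $\omega_i\sim\omega$ and

$$D_{ij}=K_{ij}+2\tau g_{ij},\qquad K_{ij}:=a_i+a_j-2\sum_k\lambda_k\xi_{ik}\xi_{jk}, \tag{3}$$

where the $g_{ij}=g_{ji}$ are i.i.d. standard Gaussians, independent of the labels.

By F1 and F2, $\mathbb Ea=0$ and every finite part of $\xi$ is isotropic and log-concave. In particular, the series converges in $L^2$. For any array, we define $T$ from $D$ as in Definition 1.

**Proposition 1** (Compactness) *Every sequence in $\mathcal P$ has a subsequence along which the infinite array converges in distribution to a limit model. In every limit model, $D_{12}\ne D_{13}$ almost surely.*

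*Proof* The labels are tight by F4. A central limit theorem shows that the small eigenvalues contribute Gaussians that are independent of the labels. The full proof is in Appendix A. □

The next proposition is the core of the paper.

**Proposition 2** (Rigidity) *Let $(\omega,D)$ and $(\omega',D')$ be two limit models on one probability space. Suppose that their joint law is invariant under finite permutations of the indices, and that the pairs $\Omega_i:=(\omega_i,\omega_i')$ are i.i.d.*

*(a) If $T=T'$ almost surely, then $D=D'$ almost surely.*

*(b) If $\mathbb E[T_{123}-T'_{123}\mid\Omega_1,\Omega_2,\Omega_3]=0$, then $a_1=a_1'$ almost surely.*

*Proof* We outline the three cases here and give the full proof in Appendix C. If $\tau>0$, the Gaussian noise provides a unit of measurement. If $\tau=0$ and $\sum_k\lambda_k<\infty$, the points fill a convex subset of a Hilbert space, and lengths can be measured by chains of short steps. If $\tau=0$ and $\sum_k\lambda_k=\infty$, there is neither noise nor a metric. In this case, convexity leads to a functional equation whose solutions are affine. □

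## 5 Recovery from triplets

### 5.1 Stability

Our estimators return any array that fits the answers and looks like a log-concave sample. We first make the latter precise.

Infinite arrays lie in a countable product of real lines. Fix continuous functions $f_1,f_2,\dots$ on this space, each bounded by $1$ and depending on finitely many coordinates, whose expectations determine convergence in distribution. Put $\Delta(Q,Q'):=\sum_s2^{-s}|\mathbb E_Qf_s-\mathbb E_{Q'}f_s|$.

Let $Q_P$ be the law of the infinite array under $P$. A *finite array* $A$ consists of arbitrary labels $\omega_i$ and numbers $D_{ij}=D_{ji}$ for $i,j\le n$, with $D_{ii}:=0$. Let $Q_A$ be the law of the infinite array $(\omega_{I_i},D_{I_iI_j})$, where $I_1,I_2,\dots$ are i.i.d. uniform on $\{1,\dots,n\}$.

**Definition 4** (*Typical array*) A finite array $A$ is *$\delta$-typical* if $\Delta(Q_A,Q_P)\le\delta$ for some $P\in\mathcal P$.

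**Lemma 1** (Samples are typical) *For every $\delta>0$ there is $n_0$ such that, for all $n\ge n_0$ and $P\in\mathcal P$, the array of $X_1,\dots,X_n$ is $\delta$-typical with probability at least $1-\delta$.*

*Proof* For this array, $\mathbb E_{Q_A}f_s$ is a V-statistic of fixed order with kernel bounded by $1$. Its variance and its bias for $\mathbb E_{Q_P}f_s$ are $O(1/n)$, with constants depending only on $s$. Hence $\mathbb E\Delta(Q_A,Q_P)\to0$ uniformly in $P$. □

For numbers $Z_{ijk}$ indexed by distinct triples, we use the cut norm [10]

$$\|Z\|_\square:=\max_{I,J,L\subset\{1,\dots,n\}}\frac1{n(n-1)(n-2)}\Big|\sum_{(i,j,k)\in I\times J\times L}Z_{ijk}\Big|.$$

By multilinearity, the maximum is unchanged if the three sets are replaced by weights in $[0,1]$.

**Proposition 3** (Stability) *For every $\varepsilon>0$ there is $\delta\in(0,\varepsilon/2]$ such that any two $\delta$-typical arrays on the same $n\ge1/\delta$ indices satisfy the following.*

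*(a) If $T$ and $T'$ differ on at most a fraction $\delta$ of the triples, then $|D_{ij}-D'_{ij}|\le\varepsilon$ for all but a fraction $\varepsilon$ of the pairs.*

*(b) If $\|T-T'\|_\square\le\delta$, then $|a_i-a_i'|\le\varepsilon$ for all but a fraction $\varepsilon$ of the indices.*

*Proof* Otherwise, one of the two statements has counterexamples for a sequence $\delta\to0$. From both arrays of a counterexample, sample infinite arrays using the same indices $I_1,I_2,\dots$. By typicality and Proposition 1, each converges to a limit model along a subsequence. By tightness, they converge jointly along a further subsequence. The limit inherits permutation invariance and i.i.d. pairs of labels. Since it has no ties, $T_{123}$ and $T'_{123}$ are almost surely continuous functions of the arrays.

In case (a), we obtain $\mathbb P(T_{123}\ne T'_{123})=0$ in the limit, so $D=D'$ by Proposition 2. Hence $\mathbb P(|D_{12}-D'_{12}|>\varepsilon)\to0$ along the subsequence, a contradiction.

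In case (b), the limit satisfies $\mathbb E[(T_{123}-T'_{123})f(\Omega_1)g(\Omega_2)h(\Omega_3)]=0$ for all continuous $f,g,h$ with values in $[0,1]$. Proposition 2 gives $a_1=a_1'$, which is again a contradiction. □

### 5.2 Distances

**Theorem 1** (Dimension-free recovery of distances) *For every $\varepsilon>0$ there are $n_0\in\mathbb N$ and $\gamma>0$ with the following property. For each $n\ge n_0$, there is an estimator $\hat D$, depending only on the answers to all triplet comparisons, such that for every $P\in\mathcal P$, with probability at least $1-\varepsilon$,*

$$|\hat D_{ij}-D_{ij}|\le\varepsilon\quad\text{for all but a fraction }\varepsilon\text{ of the pairs.}$$

*This remains true if up to a fraction $\gamma$ of the answers is altered arbitrarily.*

*Proof* Take $\delta$ from Proposition 3, $n_0\ge1/\delta$ from Lemma 1, and $\gamma:=\delta/2$. Return the distances of any $\delta$-typical array whose triplets differ from the reported answers on at most a fraction $\gamma$, or zero if there is none. With probability at least $1-\delta$, the true array is a candidate. Proposition 3(a) then applies to the true and the returned array. □

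Log-concavity cannot be replaced by the assumptions of rotational invariance and sub-Gaussian tails used in [24]. Let $X=\sqrt{R/d}\,Z$ with $Z\sim\mathcal N(0,I_d)$ and an independent, atomless $R\in[1,2]$. For fixed $n$ and $d\to\infty$, we have $\|X_i-X_j\|^2\to R_i+R_j$ in probability. In the limit, the triplets reveal only the order of the $R_i$, which is unchanged by nonlinear increasing transformations.

### 5.3 Mean, median, and mode

Centrality requires far fewer answers. By $M$ *random triplets with noise* $\eta<1/2$, we mean $M$ triples of distinct indices, drawn independently and uniformly, whose answers are flipped independently with known probability $\eta$.

**Theorem 2** (Distances to the mean) *For every $\varepsilon>0$ there are $n_0$ and $C_\varepsilon$ with the following property. For $n\ge n_0$ and $M\ge C_\varepsilon n/(1-2\eta)^2$, there is an estimator $\hat a$ based on $M$ random triplets with noise $\eta$ such that for every $P\in\mathcal P$, with probability at least $1-\varepsilon$,*

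$$|\hat a_i-a_i|\le\varepsilon\quad\text{for all but a fraction }\varepsilon\text{ of the points.}$$

*Proof* Take $\delta$ from Proposition 3, and let $Y_s$ be the answer for the $s$-th triple $t_s$. Given the data,

$$\frac1M\sum_{s=1}^M\frac{Y_s-\eta}{1-2\eta}\,\mathbb 1_{\{t_s\in I\times J\times L\}}$$

is an unbiased estimate of the normalized sum of $T$ over $I\times J\times L$. By Hoeffding's inequality, all $8^n$ such estimates are accurate to $\delta/2$, except with probability $2\cdot8^n\exp(-M\delta^2(1-2\eta)^2/2)$. For $C_\varepsilon=6/\delta^2$ and large $n$, this is at most $\varepsilon/2$.

Return the values $a_i$ of any $\delta$-typical array whose triplets match all estimates to within $\delta/2$, or zero if there is none. By Lemma 1, the true array is a candidate with probability at least $1-\varepsilon$. Proposition 3(b) completes the proof. □

**Corollary 1** (Finding the mean) *Let $\varepsilon,\kappa>0$. There are $n_0$ and $C_{\varepsilon,\kappa}$ such that, for $n\ge n_0$, a randomized rule based on $\lceil C_{\varepsilon,\kappa}n/(1-2\eta)^2\rceil$ random triplets with noise $\eta$ returns one of the $\varepsilon n$ points closest to $\mu$ with probability at least $1-\varepsilon$, for every $P\in\mathcal P_\kappa$.*

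*Proof* Apply Theorem 2 with accuracy $\varepsilon'$, and choose $i$ uniformly among the $\lceil\varepsilon n/2\rceil$ indices with smallest $\hat a_i$. On the event of that theorem, $\hat a_i$ is accurate with probability at least $1-2\varepsilon'/\varepsilon$. In this case, every $j$ with $a_j<a_i$ is inaccurately estimated, or satisfies $\hat a_j<\hat a_i$, or has $a_j\in[a_i-2\varepsilon',a_i]$.

By F2 and the Dvoretzky–Kiefer–Wolfowitz inequality, every interval of length $2\varepsilon'$ contains at most $(C\sqrt{\varepsilon'}\kappa^{-1/4}+\varepsilon')n$ of the $a_j$, with probability tending to one uniformly over $\mathcal P_\kappa$. The rank of $a_i$ is then at most $1+(\varepsilon/2+2\varepsilon'+C\sqrt{\varepsilon'}\kappa^{-1/4})n$. It remains to choose $\varepsilon'$ small. □

One might expect ordinal information to favor the median over the mean. When the dimension is unrestricted, the opposite is true. Recall that the medoid is the datapoint with the smallest average distance to the others.

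**Proposition 4** (Medoid and mode cannot be found) *Let $n$ be sufficiently large, and consider any randomized rule that selects a point based on all noiseless triplets. There is $P\in\mathcal P_2$ under which the selected point is among the $\lfloor n/20\rfloor$ points of smallest average distance with probability at most $2/3$. The same holds for the $\lfloor n/20\rfloor$ points of highest density.*

*Proof* Let $E$ be standard exponential and $Z\sim\mathcal N(0,I_N)$ independent of $E$. Compare the distribution of $E$ with that of $X=(E,N^{-1/3}Z)$. Both belong to $\mathcal P_2$. For fixed $n$ and $N\to\infty$,

$$\|X_i-X_j\|^2=2N^{1/3}+(E_i-E_j)^2+o_{\mathbb P}(1), \tag{4}$$

so the two samples have the same triplets with probability tending to one. Expanding the square root shows that, with probability tending to one, the average distance orders the $X_i$ by $\sum_j(E_i-E_j)^2$, that is, by the distance of $E_i$ to the sample mean $\bar E$.

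In both cases, the best $\lfloor n/20\rfloor$ points therefore correspond to consecutive order statistics of the $E_i$. In the first case they contain a sample median, and in the second a neighbor of $\bar E$. As $n\to\infty$, the fraction of points between the median and $\bar E$ tends to $1/2-1/e>1/10$, so the two sets are disjoint with probability tending to one. For large $n$, and $N$ large depending on $n$, the two success probabilities sum to at most $4/3$.

As $N\to\infty$, the density orders the $X_i$ by $\|Z_i\|$, which is independent of the $E_i$. The success probability for the mode thus tends to $\lfloor n/20\rfloor/n$. □

Equation (4) also shows that the shift in Definition 1 cannot be recovered, even up to scale.

## 6 The scores and the average distance

We now return to the observation of Rendsburg and Garreau [24]. Let $r:=\|\Sigma\|_F^2/\|\Sigma\|_{\mathrm{op}}^2=\lambda_1^{-2}$ denote the stable rank of $\Sigma$.

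**Theorem 3** (Scores agree with the average distance) *For all $\varepsilon,\kappa>0$ there is $r_0$ such that the following holds whenever $P\in\mathcal P_\kappa$, $r\ge r_0$, and $n\ge r_0$. With probability at least $1-\varepsilon$, the five orderings of the sample by increasing $S_O$, decreasing $S_C$, decreasing $S_R$, increasing average distance, and increasing distance to $\mu$ agree on all but a fraction $\varepsilon$ of the pairs.*

*Proof* By Markov's inequality, it suffices to show that the probability of a disagreement on the pair $\{1,2\}$ tends to zero along any sequence with $r,n\to\infty$. By Proposition 1, we may assume convergence to a limit model. It has $\lambda=0$, so $D_{ij}=a_i+a_j+2g_{ij}$. By F2 and the definition of $\mathcal P_\kappa$, the limiting $a$ has no atoms.

For a score $S$, let $h(t)$ be the probability of its defining event in the limit model when $a_1=t$. For example,

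$$h_C(t)=\mathbb E\left[\Phi\left(\tfrac{a_3-t}2+g_{23}\right)\Phi\left(\tfrac{a_2-t}2+g_{23}\right)\right].$$

For $h_R$ the second factor is omitted, and for $h_O$ both factors are replaced by their complements. All three functions are continuous, $h_O$ is strictly increasing, and $h_C,h_R$ are strictly decreasing.

Let $S^{(N)}$ be the score of point $1$ computed from $N$ other points. Given $\omega_1$, summands with disjoint indices are independent, so its conditional variance is at most $4/N$, as in [24, Theorem 1]. This holds both under $P$ and in the limit model. Hence $\mathbb E(S(X_1)-S^{(N)})^2\le16/N$ for $n>N$. For fixed $N$, the absence of ties implies that $\mathbb E(S^{(N)}-h(a_1))^2$ converges to its value in the limit model, which is at most $4/N$. Since $N$ is arbitrary, $S(X_1)=h(a_1)+o_{\mathbb P}(1)$.

For the average distance, normalize $\|\Sigma\|_F=1$ and put $L:=2\operatorname{tr}\Sigma\ge2/\lambda_1\to\infty$. Since $\|X_1-X_j\|=\sqrt{L+D_{1j}}$,

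$$\left|2\sqrt L\big(\|X_1-X_j\|-\sqrt L\big)-D_{1j}\right|=\big(\sqrt{L+D_{1j}}-\sqrt L\big)^2\le D_{1j}^2/L.$$

By Eq. (2), the average of the $D_{1j}$ differs from $a_1$ by at most $\sqrt{12/(n-1)}$ in $L^2$. After a deterministic increasing affine map, the average distance of $X_1$ is thus $a_1+o_{\mathbb P}(1)$. The same approximations hold for $X_2$, and $a_1\ne a_2$ almost surely in the limit. □

No relation between $n$ and $d$ is required. Some condition on $r$ is necessary, since for the exponential distribution even the last two orderings differ.

## 7 Conclusion and future work

For log-concave data, triplet comparisons determine almost all standardized squared distances from a sample whose size does not depend on the dimension. Among mean, medoid, and mode, only the mean can be located uniformly over $\mathcal P_2$. At large stable rank and under the same kind of non-degeneracy, three simple scores already recover the ordering by average distance.

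Two questions remain open. First, we do not know how the sample size in Theorem 1 depends on $\varepsilon$, or whether an efficient estimator achieves a polynomial dependence. Second, our guarantees allow a small fraction of exceptions, so they do not cover the few most extreme points of a sample.

## Appendix

### A Proof of Proposition 1

**Lemma 2** (Gaussian inner products) *Let $X,Y$ be isotropic log-concave vectors of the same dimension. Let $\Lambda$ be positive definite with $s:=\|\Lambda\|_F\le1$, and put $\rho:=\|\Lambda^2\|_F^{1/2}$. Let $f,g$ be complex random variables bounded by $1$, with $(X,f)$ independent of $(Y,g)$. Then, for all $t\in\mathbb R$,*

$$\left|\mathbb E\big[fg\,e^{it\langle X,\Lambda Y\rangle}\big]-\mathbb Ef\;\mathbb Eg\;e^{-s^2t^2/2}\right|\le C\rho(1+|t|)^3.$$

*Proof* By F3, $\Theta:=\Lambda Y$ satisfies a Poincaré inequality with constant $C\rho^2$. By Bessel's inequality, the gradient of $\theta\mapsto\mathbb E[fe^{it\langle X,\theta\rangle}]$ has norm at most $|t|$. Evaluated at $\Theta$, this function has standard deviation at most $C\rho|t|$. We can therefore replace $g$ by $\mathbb Eg$ at a cost of $C\rho|t|$, and symmetrically $f$ by $\mathbb Ef$.

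It remains to estimate $c(t):=\mathbb E\varphi(t\Theta)$, where $\varphi$ is the characteristic function of $X$. The vector field $\chi(\theta):=\nabla\varphi(\theta)+\varphi(\theta)\theta$ has Jacobian

$$-\mathbb E\big[(XX^\top-I)e^{i\langle X,\theta\rangle}\big]+\theta\,\nabla\varphi(\theta)^\top.$$

By F4 and duality, its Frobenius norm is at most $\sqrt8+\|\theta\|$. Now

$$c'(t)+s^2t\,c(t)=\mathbb E\langle\Theta,\chi(t\Theta)\rangle-t\,\mathbb E\big[(\|\Theta\|^2-s^2)\varphi(t\Theta)\big].$$

We have $\mathbb E\Theta=0$ and $\mathbb E\|\Theta\|^2=s^2\le1$. Cauchy–Schwarz and the Poincaré inequality for the coordinates of $\chi(t\Theta)$ bound the first term by $C\rho|t|(1+|t|)$. The Poincaré inequality for $\|\Theta\|^2$ bounds the second by $C\rho|t|$. Integrating this differential equation from $c(0)=1$ proves the claim. □

*Proof of Proposition 1* Index the sequence by $m$. All coordinates of the label have bounded second moments. Along a subsequence, the label thus converges in distribution and $\lambda_k^{(m)}\to\lambda_k$ for every $k$. Choose $L_m\to\infty$ so slowly that $\sum_{k\le L_m}(\lambda_k^{(m)}-\lambda_k)^2\to0$. Since $(\lambda_k^{(m)})^2\le1/k$,

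$$\sum_{k>L_m}(\lambda_k^{(m)})^2\to\tau^2,\qquad\sum_{k>L_m}(\lambda_k^{(m)})^4\le1/L_m\to0.$$

Let $R_{ij}:=\sum_{k>L_m}\lambda_k^{(m)}\xi_{ik}\xi_{jk}$. For fixed $n$, real $t_{jl}$, and continuous functions $f_j$ bounded by $1$,

$$\mathbb E\prod_{j\le n}f_j(\omega_j)\prod_{j<l\le n}e^{it_{jl}R_{jl}}-\prod_{j\le n}\mathbb Ef_j(\omega_j)\prod_{j<l\le n}e^{-\tau^2t_{jl}^2/2}\to0.$$

Indeed, replace the exponentials one at a time. Given all labels except $\omega_j,\omega_l$, the other factors split into a function of $\omega_j$ and a function of $\omega_l$, so Lemma 2 applies. Hence the $R_{ij}$ converge to i.i.d. $\mathcal N(0,\tau^2)$ variables independent of the labels.

The products $\xi_{ik}\xi_{jk}$, $k\in\mathbb N$, are orthonormal. The sum over $k\le L_m$ therefore differs from $\sum_{k\le L}\lambda_k\xi_{ik}\xi_{jk}$ by at most $o(1)+(\sum_{k>L}\lambda_k^2)^{1/2}$ in $L^2$. Letting $m\to\infty$ and then $L\to\infty$ gives Eq. (3).

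If $\tau>0$, ties clearly have probability zero. If $\tau=0$, then $\lambda_1>0$. Given $\omega_2,\omega_3$, the difference $D_{12}-D_{13}$ is then log-concave with variance at least $4\lambda_1^2(\xi_{21}-\xi_{31})^2>0$, so it has no atoms. □

### B Convexity in limit models

Fix a limit model with label $(a,\xi)$. Let $H$ be the closed linear span of the $\xi_k$ in $L^2$, and let $V:=\operatorname{span}(1,a)+H$, which is also closed. Put $b_L:=a-\sum_{k\le L}\lambda_k(\xi_k^2-1)$ for $L\ge0$, so that $\mathbb Eb_L=0$.

**Lemma 3** (Inherited properties)

1. *Every finite vector of elements of $H$ is log-concave, and $\mathbb Ev^4\le C(\mathbb Ev^2)^2$ for all $v\in V$.*
2. *If $\tau=0$, then $b_L\to0$ in $L^2$.*
3. *If $\sum_kc_k^2<\infty$, then the random element $(c_k\xi_k)_k$ of $\ell^2$ has convex support.*
4. *For $\ell\in H$, $b:=b_L+\ell$, and $p\in H^q$, the following measure on $\mathbb R^{1+q}$ is log-concave:*

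$$\nu_{b,p}(B):=\mathbb E\int\mathbb 1_{\{t\ge b,\ (t,p)\in B\}}\,\mathrm dt.$$

*Proof* Part 1 follows from F1 and F2 by passing to the limit, first along the sequence in Definition 3 and then in $L^2$. Second moments converge by uniform integrability, and Fatou's lemma handles fourth moments. For part 2, F4 gives $\mathbb Eb_L^2\le8(1-\sum_{k\le L}\lambda_k^2)$.

For part 3, the finite truncations are log-concave and converge almost surely. The mass of a closed ball around the midpoint of two points is therefore at least the geometric mean of the masses of the open balls of the same radius around them.

For part 4, first let $\ell$ and $p$ involve finitely many coordinates. Before the limit, $b$ is a convex and $p$ a linear function of a log-concave vector $x$. Then $\nu_{b,p}$ is a linear image of the product of the law of $x$ and Lebesgue measure, restricted to the convex set $\{t\ge b(x)\}$. It is log-concave by F1. Convergence in distribution of $(b,p)$ implies weak convergence of $\nu_{b,p}$ on each strip $\{|t|\le N\}$. This carries the claim to the limit model, and then to general $\ell$ and $p$. □

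**Lemma 4** (Infinite trace) *Suppose that $\sum_k\lambda_k=\infty$. Let $u=a+\ell$ with $\ell\in H$, and let $p\in H^q$, $q\ge1$, have linearly independent components.*

1. *For all $s\in\mathbb R$ and $\eta>0$, $\mathbb P(u<s,\|p\|<\eta)>0$.*
2. *The law of $(u,p)$ is equivalent to Lebesgue measure on a connected open subset of $\mathbb R^{1+q}$.*

*Proof* Let $Z:=(\xi_1,\dots,\xi_L,\ell,p)$. The support of $\nu_{b_L,Z}$ is closed and convex and contains the support of $(b_L,Z)$. It therefore contains the mean of this vector, which is zero. Hence the event $\{b_L<\eta,\|Z\|<\eta\}$ has positive probability. On this event, $u<2\eta+\eta^2-\sum_{k\le L}\lambda_k$. Taking $L$ large proves part 1.

Let $J$ be the interior of the support of $p$. The log-concave density $f$ of $p$ is positive and continuous on $J$. By part 1, the convex support of $\nu_{u,p}$ contains the line $\mathbb R\times\{0\}$, so it equals $\mathbb R\times\bar J$. Thus $\nu_{u,p}$ has a log-concave density $F$ that is positive and continuous on $\mathbb R\times J$. For almost every $z\in J$,

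$$F(t,z)=f(z)\,\mathbb P(u\le t\mid p=z)\quad\text{for all }t.$$

By continuity, $F(\cdot,z)$ is nondecreasing and at most $f(z)$ for every $z\in J$.

Consider the open set $U:=\{(t,z)\in\mathbb R\times J\mid F(t,z)<f(z)\}$. A positive log-concave distribution function is locally Lipschitz, and its derivative is positive almost everywhere before it reaches $1$. Hence $(u,p)$ has the density $\partial_tF$, which is almost everywhere positive on $U$ and zero outside.

Each fiber $\{t\mid(t,z)\in U\}$ is an interval. If one were empty, the concave function $\log F$ would be constant on a line, and hence on every parallel line. This is impossible, because $F(t,z)\to0$ as $t\to-\infty$ for almost every $z$. Thus $U$ is open and has nonempty connected fibers over the connected set $J$, so it is connected. □

### C Proof of Proposition 2

#### C.1 Part (a)

It suffices to show that $D'=cD+e$ for some, possibly random, $c>0$ and $e\in\mathbb R$. Indeed, every limit model satisfies

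$$\mathbb ED_{12}=0,\qquad\mathbb E(D_{12}-D_{13}-D_{42}+D_{43})^2=16.$$

The law of large numbers over disjoint blocks of indices then forces $e=0$ and $c=1$.

**Case I: $\tau>0$ or $\tau'>0$.** We first construct a statistic of $T$ in an arbitrary limit model. Let $F_i(t):=\mathbb P(D_{ik}<t\mid\omega_i)$. Given $\omega_i$, the entries $D_{ik}$ are i.i.d. By the Glivenko–Cantelli theorem, $F_i(D_{ij})$ is the limiting average of $T_{ikj}$ over $k$. In particular, $F_i(D_{ij})=F_i'(D'_{ij})$.

Fix $p\in(0,1)$ and put

$$B_{ij}:=\mathbb 1_{\{F_i(D_{ij})\le p\}},\qquad W(\omega_i,\omega_j):=\mathbb E[B_{ij}\mid\omega_i,\omega_j].$$

We regard $W$ as a Hilbert–Schmidt operator of norm at most $1$. For $m\ge1$, average the alternating product

$$B_{ik_1}B_{k_2k_1}B_{k_2k_3}\cdots B_{k_{2m}k_{2m-1}}B_{k_{2m}j}$$

along a path with $2m+1$ edges over all distinct $k_1,\dots,k_{2m}\le n$ outside $\{i,j\}$. Given the labels, the factors are independent. Given $\omega_i,\omega_j$, products with disjoint inner indices are independent. As $n\to\infty$, the average therefore converges in $L^2$ to the kernel of $(WW^*)^mW$ at $(\omega_i,\omega_j)$.

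By the singular value decomposition, $[I-(I-WW^*)^N]W\to W$ in Hilbert–Schmidt norm as $N\to\infty$. The left side is a fixed linear combination of the $(WW^*)^mW$ with $m\ge1$. Since $B=B'$, it follows that $W(\omega_i,\omega_j)=W'(\omega'_i,\omega'_j)$ almost surely.

If $\tau=0$, then $W\in\{0,1\}$. If $\tau>0$, then $F_i$ is continuous and strictly increasing, and

$$W(\omega_i,\omega_j)=\Phi\left(\frac{F_i^{-1}(p)-K_{ij}}{2\tau}\right)\in(0,1).$$

Thus both $\tau$ and $\tau'$ are positive, and

$$\frac{F_i^{-1}(p)-K_{ij}}{\tau}=\frac{(F_i')^{-1}(p)-K'_{ij}}{\tau'}.$$

Almost surely this holds for all rational $p$, and by continuity for all $p$. Insert $p=F_i(D_{ik})$ and $p=F_i(D_{il})$ and subtract. This gives $(D_{ik}-D_{il})/\tau=(D'_{ik}-D'_{il})/\tau'$. So $D'/\tau'-D/\tau$ takes equal values on any two pairs that share an index, and is constant.

**Separating the remaining cases.** From now on, let $\tau=\tau'=0$. For a label $y$, define elements of $L^2$ by

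$$\ell_y:=-2\sum_k\lambda_k\xi_k(y)\,\xi_k\in H,\qquad u_y:=a+\ell_y.$$

Then $D_{ij}=K(\omega_i,\omega_j)$ with $K(y,x)=a(y)+u_y(x)$. Consider the following statement about $T$:

$$\text{there are }j,k\notin\{1,2\}\text{ such that no further index }l\text{ satisfies }T_{1lj}=T_{2lk}=1. \tag{5}$$

If $\sum_k\lambda_k=\infty$, it is almost surely false by Lemma 4(1), applied with $u=u_{\omega_1}$ and $p=u_{\omega_2}-u_{\omega_1}$.

If $\sum_k\lambda_k<\infty$, put $Y_i:=(\sqrt{\lambda_k}\,\xi_{ik})_k\in\ell^2$. Lemma 3(2) gives $D_{ij}=\|Y_i-Y_j\|^2-2\sum_k\lambda_k$. By Lemma 3(3), the $Y_i$ are distinct points that are dense in a convex set. Choosing $Y_j$ close to $Y_1$ and $Y_k$ close to $Y_2$ shows that (5) holds. Hence $\sum_k\lambda_k$ and $\sum_k\lambda_k'$ are either both finite or both infinite.

**Case II: both sums are finite.** Write $d_{ij}:=\|Y_i-Y_j\|$. For distinct $i,j,k$ and $N\ge1$, the inequality $d_{ij}<Nd_{ik}$ holds if and only if there are distinct indices $i=i_0,i_1,\dots,i_N=j$ with

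$$d_{ik}>d_{i_0i_1}>d_{i_1i_2}>\dots>d_{i_{N-1}i_N}.$$

Sufficiency is the triangle inequality. For necessity, divide the segment from $Y_i$ to $Y_j$ into $N$ pieces of slightly decreasing lengths, and approximate the division points by sample points.

The displayed conditions are triplet comparisons. Hence $\lfloor d_{ij}/d_{ik}\rfloor=\lfloor d'_{ij}/d'_{ik}\rfloor$. Letting $Y_k\to Y_i$ along a sequence of indices gives

$$\frac{d_{ij}}{d_{il}}=\lim\frac{\lfloor d_{ij}/d_{ik}\rfloor}{\lfloor d_{il}/d_{ik}\rfloor}=\frac{d'_{ij}}{d'_{il}}.$$

Thus $d'/d$ is constant, and $D'$ is an increasing affine function of $D$.

**Case III: both sums are infinite.** We now regard $u_y$ and $u_y'$ as functions on the space of pairs $\Omega$, with $y$ also ranging over this space. By Fubini's theorem, almost every $y$ is *good*, meaning that $u_y$ and $u_y'$ order almost every pair of arguments in the same way. Both have densities by Lemma 4. For good $y$, we thus obtain $u_y'$ from $u_y$ by applying the distribution function of $u_y$ and then the quantile function of $u_y'$.

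Almost every pair $y_0,y_1$ consists of good points with $\ell_{y_0}\ne\ell_{y_1}$, $\ell'_{y_0}\ne\ell'_{y_1}$, and $\ell_{y_0},\ell_{y_1}$ in the support of $y\mapsto\ell_y$. Fix such a pair, abbreviate $u_i:=u_{y_i}$, and write $u_i'=\phi_i(u_i)$ with nondecreasing $\phi_i$.

*Step 1: the midpoint has a counterpart in $V'$.* By Lemma 3(3), there are good points $z_m$ with $u_{z_m}\to\bar u:=(u_0+u_1)/2$ in $L^2$. Let $v_m:=u'_{z_m}/\|u'_{z_m}\|_2$. Then $v_m=Q_m(F_m(u_{z_m}))$, where $F_m$ is the distribution function of $u_{z_m}$ and $Q_m$ the quantile function of $v_m$.

The distribution function $F$ of $\bar u$ is continuous by Lemma 4. Hence $F_m(u_{z_m})$ converges in probability to the uniform variable $F(\bar u)$. By tightness, a subsequence of $Q_m$ converges to a quantile function $Q$ at all its continuity points. Along this subsequence, $v_m\to v:=\psi(\bar u)$ in probability, where $\psi:=Q\circ F$ is nondecreasing. The fourth-moment bound of Lemma 3(1) upgrades this to convergence in $L^2$. Therefore $v\in V'$, $\mathbb Ev=0$, and $\mathbb Ev^2=1$.

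*Step 2: $v$ is a linear combination of $u_0'$ and $u_1'$.* Since $v$ is centered, $v=su_0'+\ell$ for some $s\in\mathbb R$ and $\ell\in H'$. Suppose that $\ell$ is not a multiple of $u_1'-u_0'$. By Lemma 4(2), the support of $(u_0',u_1'-u_0',\ell)$ has an interior point, and so does the support of $(u_0',u_1',v)$. With positive probability, two independent arguments $x,z$ then satisfy

$$u_0'(x)<u_0'(z),\qquad u_1'(x)<u_1'(z),\qquad v(x)>v(z).$$

The first two inequalities imply $\bar u(x)<\bar u(z)$, which contradicts the third. Hence $v=\alpha u_0'+\beta u_1'$ for some $\alpha,\beta\in\mathbb R$.

*Step 3: $\phi_0$ is affine.* By Lemma 4(2), the law of $(u_0,u_1)$ is equivalent to Lebesgue measure on a connected open set $U\subset\mathbb R^2$. Almost everywhere on $U$, we have the Pexider equation

$$\psi\left(\frac{s+t}2\right)=\alpha\phi_0(s)+\beta\phi_1(t).$$

The three functions are monotone and finite on the corresponding projections of $U$, which are open intervals. We may therefore differentiate in the sense of distributions. Applying $\partial_s\partial_t$ shows that $\psi$ is affine. Its slope is nonzero, because $v$ is not constant. Applying $\partial_s$ now shows that $\phi_0$ is affine.

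Since $u_0$ and $u_0'$ are centered, we have proved that $u_y'=c(y)u_y$ for almost every $y$, where $c(y):=\|u_y'\|_2/\|u_y\|_2>0$. Equivalently, $K'(y,x)=c(y)K(y,x)+e(y)$ with $e:=a'-ca$.

*Step 4: $c$ and $e$ are constant.* The symmetry of $K$ and $K'$ gives, almost everywhere,

$$(c(y)-c(x))\,K(y,x)=e(x)-e(y). \tag{6}$$

For almost every $x_1,\dots,x_4$, the three functions $\ell_{x_i}-\ell_{x_1}$, $i=2,3,4$, are linearly independent, because $\lambda_3>0$ and $(\xi_1,\xi_2,\xi_3)$ has a density. As a function of $y$, the vector $(K(y,x_i)-K(y,x_1))_{i=2,3,4}$ therefore has a density on $\mathbb R^3$.

On the event $c(y)\notin\{c(x_1),\dots,c(x_4)\}$, Eq. (6) expresses this vector as a smooth function of the two numbers $c(y)$ and $e(y)$. It then lies in a Lebesgue null set, so the event has probability zero. If $c$ were not constant, some set $A$ would satisfy $0<\mathbb P(c\in A)<1$. With positive probability, $c(y)\in A$ and all $c(x_i)\notin A$, a contradiction. Hence $c$ is constant, and by Eq. (6) so is $e$. This proves part (a). □

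#### C.2 Part (b)

Let $w_{ijk}:=\mathbb E[T_{ijk}\mid\omega_i,\omega_j,\omega_k]$. We first show that conditioning on the labels of the second model does not change this quantity.

Restrict the first model to $n$ indices and condition on its labels. Changing one $g_{ij}$ changes at most $4(n-2)$ entries of $T$. McDiarmid's inequality and a union bound give

$$\mathbb P(\|T-w\|_\square>\varepsilon)\le2\cdot8^n\exp(-\varepsilon^2n(n-1)/4).$$

For measurable $f,g,h$ with values in $[0,1]$, permutation invariance now yields

$$\left|\mathbb E[(T_{123}-w_{123})f(\Omega_1)g(\Omega_2)h(\Omega_3)]\right|\le\mathbb E\|T-w\|_\square\to0.$$

Thus $\mathbb E[T_{123}\mid\Omega_1,\Omega_2,\Omega_3]=w_{123}$. The same holds for the second model, so the assumption says that $w=w'$.

If $\tau=0$, then $w=T\in\{0,1\}$. If $\tau>0$, then

$$w_{123}=\Phi\left(\frac{K_{13}-K_{12}}{2\sqrt2\,\tau}\right)\in(0,1).$$

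Hence $\tau$ and $\tau'$ vanish together. If they vanish, then $T=T'$, and part (a) gives $K=K'$. Otherwise, $(K_{12}-K_{13})/\tau=(K'_{12}-K'_{13})/\tau'$. Since $K_{12}-K_{13}-K_{42}+K_{43}$ has variance $16(1-\tau^2)$, this forces $\tau=\tau'$.

In both cases, $K_{12}-K_{13}=K'_{12}-K'_{13}$. Taking the conditional expectation given $\Omega_2$ yields $a_2=a_2'$, and hence $a_1=a_1'$. □
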